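# Sequential Monte Carlo samplers: sharp error bounds from any initial temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sample error bounds are obtained for sequential Monte Carlo samplers, uniformly in the number of intermediate distributions. They rest on a deviation inequality which requires neither hypotheses on the particle system nor geometric ergodicity. For tempering with random walk Metropolis moves, the rate $N^{-1/2}$ is shown to hold in every $\mathbb L_p$, from any initial temperature and under any schedule, for an essentially optimal class of unbounded test functions. Under a geometric drift condition, bounded test functions have $\mathbb L_p$ error at most of order $\sqrt{p/N}+p^2/N$, and both terms are needed. For a Gaussian target, the worst-case probability of an error of fixed size is $\exp(-\Theta(N^{2/3}))$.

## 1 Introduction

A sequential Monte Carlo (SMC) sampler [5] carries $N$ particles to a target distribution in $n$ steps, alternating resampling with Markov moves. Every step adds noise, so a basic question is whether the error can be bounded independently of $n$. Whiteley [21] showed that it can, under drift conditions suited to non-compact spaces. His theorem requires moment bounds on the particle system, which he verified only for samplers started close to the target. This article removes that restriction and identifies the sharp form of the bounds.

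### 1.1 A motivating example

Let $\pi$ be a bounded, positive probability density on $\mathbb R^D$. Put $\bar\pi=\pi/\sup\pi$ and $\pi_\gamma\propto\bar\pi^\gamma$, and let $P_\gamma$ be a random walk Metropolis kernel for $\pi_\gamma$. Fix a schedule $0<\underline\gamma=\gamma_0\le\dots\le\gamma_n=1$. The sampler draws $N$ independent particles from a law $\mu$. At step $k$ it resamples them multinomially with weights $\bar\pi^{\gamma_k-\gamma_{k-1}}$ and moves each once with $P_{\gamma_k}$. Let $\pi_n^N$ be the final empirical measure.

For light-tailed targets and Lipschitz schedules, Theorem 3 of [21] gives, for some $\rho<1$,
$$\|\pi_n^N(f)-\pi(f)\|_p\le C_p\left(N^{-1/2}+\rho^n\,\mathbb I[\mu\ne\pi_{\underline\gamma}]\right),\qquad |f|\le\bar\pi^{-\theta}.\tag{1}$$
The constraints on the exponents in that theorem force
$$\theta p<\underline\gamma-p(1-\underline\gamma).$$
Thus even the mean square error for a bounded function is covered only if $\underline\gamma>2/3$, and no $\underline\gamma<1$ is covered for all $p$. Tempering, however, is most useful when $\underline\gamma$ is small.

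### 1.2 Summary of results

The general results concern Feynman–Kac (FK) models with potentials in $(0,1]$ and normalising constant bounded away from zero. The main one is Theorem 2, a deviation inequality with explicit constants. It has the following consequences, all uniform in $n$.

- Under the drift, minorization and growth conditions of [21], bounded test functions have $\mathbb L_p$ error at most $C(\sqrt{p/N}+p^2/N)$, with $C$ independent of $p$. Both of the particle hypotheses of [21, Theorem 2] are removed (Corollary 1).
- If the mutation chain only mixes at a polynomial rate $m^{-\tau}$, $\tau>1$, the rate $N^{-1/2}$ persists for $p<2\tau$. It can fail for $p>2\tau$.
- For unbounded test functions, the negative moment hypothesis of [21] is removed. The remaining hypothesis is verified from the model, up to a sharp threshold (Theorem 3 and the appendix).

In the example above, (1) is proved for every $\underline\gamma>0$, every $p\ge2$ and every schedule, whenever
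$$\theta p<\underline\gamma.$$
For log-concave targets and $\theta p>\underline\gamma$, the error can be infinite (Theorem 4). For $\bar\pi(x)=e^{-|x|^\beta}$ on $\mathbb R$, $\beta\ge1$, and $f$ the indicator of a half-line, Theorem 5 gives the two-sided estimate
$$\sup_n\|\pi_n^N(f)-\pi(f)\|_p\ \asymp\ 1\wedge\left(\sqrt{\frac pN}+\frac{p^{1+1/\beta}}N\right).\tag{2}$$
The second term arises when one particle in the tails founds a large family before its descendants have time to mix.

The constants depend on the normalising constant, so the results do not address filtering over an unbounded horizon. The boundary cases of the thresholds are left open.

### 1.3 Existing work

Under uniform mixing conditions, time-uniform $\mathbb L_p$ bounds and concentration at speed $N$ are classical [4, 8, 12]. Estimate (2) shows that concentration at this speed does not extend to geometrically ergodic kernels.

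On non-compact spaces, [9, 22] bound the asymptotic variance. Eberle and Marinelli [10] and Schweizer [20] bound the mean square error under functional inequalities and bounds on relative densities. As in their work, the analysis here starts from the unnormalised particle measures. The guarantees for the standard sampler in [17, 18] iterate each kernel a number of times which grows with $N$ and $n$.

The closest recent result is that of Del Moral, Gerber and Jasra [7]. Improving on [3], they obtain the time-uniform rate $N^{-1/2}$ in each $\mathbb L_p$ under Lyapunov conditions. Their models are time-homogeneous, with a transition density bounded above and below on compact sets and a potential which is monotone in the Lyapunov function outside a compact set. This excludes tempering and Metropolis kernels. Del Moral and Gerber [6] allow time dependence, with confinement supplied by the potentials, and their bounds contain logarithms of $n$ and $N$. These three papers allow exponentially small normalising constants and are not contained in the present one. I know of no earlier result giving (2), or time-uniform bounds of Monte Carlo order under polynomial mixing.

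Theorem 2 has the shape of Rio's Fuk–Nagaev inequality for mixing sequences [19], and its proof begins with the exponential supermartingale of Freedman [11]. The new step is Proposition 2, which replaces the predictable variation by its forecast made $L$ generations earlier. Other borrowed arguments are credited where they occur.

Section 2 fixes notation. Section 3 treats the deterministic measures and Section 4 the particle errors. Section 5 returns to tempering, and the appendix shows that the growth conditions cannot be relaxed.

## 2 Definitions

Let $\mathsf X$ be a measurable space. All functions are measurable, and $\|\cdot\|_p$ is the $\mathbb L_p$ norm of a random variable. The positive constants $C,c$ may change between occurrences. They depend only on the constants in the assumptions in force and on fixed exponents, never on $n$, $N$ or $f$. They depend on $p$ only where this is indicated.

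### 2.1 Feynman–Kac models and associated semigroups

A model of horizon $n$ consists of an initial law $\mu$, Markov kernels $M_1,\dots,M_n$ and potentials $G_0,\dots,G_{n-1}:\mathsf X\to(0,1]$. All of these may depend on $n$. Put $Q_k(x,dy)=G_{k-1}(x)M_k(x,dy)$ and
$$M_{k:j}=M_{k+1}\cdots M_j,\qquad Q_{k:j}=Q_{k+1}\cdots Q_j,$$
empty products being the identity. Define
$$\mu_k=\mu M_{0:k},\qquad \Gamma_k=\mu Q_{0:k},\qquad \eta_k=\Gamma_k/\Gamma_k(1),\qquad Z=\Gamma_n(1).$$
Negative times are included by setting $G_k=1$ and $\mu_k=\Gamma_k=\mu$ for $k<0$, and $M_k(x,\cdot)=\mu$ for $k\le0$.

### 2.2 Particle systems

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\mu$. Let $\eta_k^N$ be the empirical measure of generation $k$, and let $\mathcal F_k$ be generated by generations $0,\dots,k$. Given $\mathcal F_{k-1}$, the particles $\xi_k^i$ are independent with law $\eta_{k-1}^NQ_k/\eta_{k-1}^N(G_{k-1})$. Put
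$$Z_k^N=\prod_{j=0}^{k-1}\eta_j^N(G_j)\le1,\qquad \Gamma_k^N=Z_k^N\eta_k^N .$$
For $k<0$, let $\Gamma_k^N=\mu$ and let $\mathcal F_k$ be trivial.

The conditional law of $\xi_k^i$ is then $\Gamma_{k-1}^NQ_k/Z_k^N$. Hence
$$\mathbb E\,\Gamma_k^N(g)=\Gamma_k(g)\le\mu_k(g),\qquad g\ge0.\tag{3}$$
There is also the standard martingale decomposition [4]
$$\Delta(f):=\Gamma_n^N(f)-\Gamma_n(f)=\sum_{k=0}^n\left(\Gamma_k^N-\Gamma_{k-1}^NQ_k\right)(Q_{k:n}f).\tag{4}$$
Each signed measure in this sum has total mass zero. The error of interest is $\mathcal E(f)=\eta_n^N(f)-\eta_n(f)$.

## 3 Stability of the deterministic measures

The first two assumptions are the standing conditions of [21], except that the weights $a_k$ need not be of order $1/n$.

**(A1)** There are $V:\mathsf X\to[1,\infty)$, $\lambda\in(0,1)$ and $b<\infty$ such that $\mu(V)\le b$ and $M_kV\le\lambda V+b$ for $1\le k\le n$. For every $d\ge1$ there are $\varepsilon_d>0$ and a probability $\nu_d$ such that $M_k(x,\cdot)\ge\varepsilon_d\nu_d$ whenever $V(x)\le d$ and $1\le k\le n$.

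**(A2)** $-\log G_k\le a_kV$, where $a_k\ge0$ and $\sum_{k<n}a_k\le\Lambda$.

Put $\bar b=b/(1-\lambda)$. Iterating the drift and using Jensen's inequality gives, for $0\le k\le j\le n$ and any probability $\nu$,
$$M_{k:j}V\le\lambda^{j-k}V+\bar b,\qquad \mu_k(V)\le\bar b,\qquad \nu Q_{k:n}(1)\ge e^{-\Lambda(\nu(V)+\bar b)}.\tag{5}$$
In particular $Z\ge c$ and $\eta_n(V)\le C$.

The following is a version of [21, Theorem 1]. Its proof is included because the constants must be uniform over schedules.

**Theorem 1.** *Assume (A1)–(A2) and let $\alpha\in(0,1]$. There is $\rho<1$, depending only on $\alpha$ and the constants in the assumptions, such that for $|f|\le V^\alpha$ and $0\le k\le n$,*
$$|Q_{k:n}(f-\eta_n(f))|\le C\rho^{n-k}V^\alpha .\tag{6}$$
*Replacing $\mu$ by another law $\mu'$ with $\mu'(V)\le b$ changes $\eta_n(f)$ by at most $C\rho^n$.*

The proof uses the contraction argument of Hairer and Mattingly [13].

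**Lemma 1.** *Let $P_k$ be Markov kernels and $W_k\ge1$ functions with $P_kW_k\le\lambda W_{k-1}+b$. Suppose that $P_k(x,\cdot)\ge\varepsilon\nu_k$, for a probability $\nu_k$, whenever $W_{k-1}(x)\le d:=4b/(1-\lambda)$. Then there are $C$ and $\rho<1$, depending only on $(\lambda,b,\varepsilon)$, such that $F=P_{k+1}\cdots P_jf$ satisfies*
$$|F(x)-F(y)|\le C\rho^{j-k}\left(W_k(x)+W_k(y)\right)\quad\text{whenever }|f|\le W_j .$$

*Proof.* Put $u=\varepsilon/(2b)$, and suppose that $|g(x)-g(y)|\le2+uW_k(x)+uW_k(y)$ for all $x,y$. Write $w=W_{k-1}(x)+W_{k-1}(y)$. If $w\le d$, cancelling the common part $\varepsilon\nu_k$ gives
$$|P_kg(x)-P_kg(y)|\le2(1-\varepsilon)+u(\lambda w+2b)=2-\varepsilon+\lambda uw .$$
If $w>d$, the left side is at most $2+u(\lambda w+2b)\le2+\frac{1+\lambda}2uw$. In both cases it is at most $\rho(2+uw)$ for a fixed $\rho<1$. Now iterate. ∎

*Proof of Theorem 1.* We use the twisted kernels of [21]. Let $h_k=Q_{k:n}1$. Let $\hat h_k=M_{k+1}h_{k+1}$ for $k<n$, and $\hat h_n=1$. Put
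$$S_k(x,dy)=\frac{M_k(x,dy)h_k(y)}{\hat h_{k-1}(x)},\qquad W_k=\frac{V^\alpha}{\hat h_k}.$$
By (5), $e^{-CV}\le\hat h_k\le1$, and also $h_k\le\hat h_k$. Jensen's inequality gives $M_kV^\alpha\le\lambda'V^\alpha+b^\alpha\mathbb I[V\le d]$ for suitable $\lambda'<1$ and $d$. Hence
$$S_kW_k\le M_kV^\alpha/\hat h_{k-1}\le\lambda'W_{k-1}+C .$$
Each sublevel set of $W_{k-1}$ lies in a set $\{V\le d'\}$, on which $S_k(x,dy)\ge\varepsilon_{d'}h_k(y)\nu_{d'}(dy)$. If this set is non-empty then $\nu_{d'}(V)\le(\lambda d'+b)/\varepsilon_{d'}$, so by (5) the minorizing measure has mass at least $c$.

Lemma 1 therefore applies to $F=S_{k+1}\cdots S_nf=Q_{k:n}f/h_k$. Multiply its conclusion by $h_k(x)h_k(y)$ and integrate in $y$ against $\Gamma_k$. This gives
$$|Z\,Q_{k:n}f-\Gamma_n(f)h_k|\le C\rho^{n-k}\left(V^\alpha+\Gamma_k(V^\alpha)\right),$$
and (6) follows. For the last claim, integrate (6) at $k=0$ against $\mu'$ and divide by $\mu'(h_0)\ge c$. ∎

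The next assumption is an alternative to (A1)–(A2) which involves no drift function.

**(A3)** There are $q\in(1,\infty]$ and a non-increasing summable sequence $(\chi(m))_{m\ge0}$ such that, for $0\le k\le j\le n$ and all $g\in\mathbb L_q(\mu_j)$,
$$\mu_k\big(|M_{k:j}g-\mu_j(g)|\big)\le\chi(j-k)\,\|g\|_{\mathbb L_q(\mu_j)}.$$
Moreover, $\sum_{k<n}\|\log G_k\|_{\mathbb L_q(\mu_k)}\le\Lambda$.

For $q=\infty$ the displayed inequality is Rosenblatt's mixing condition for the mutation chain. If it holds for $q=\infty$ with a rate $\chi_0$, then it holds for finite $q$ with $\chi=3\chi_0^{1-1/q}$. To see this, split $g$ at the level $\|g\|_{\mathbb L_q(\mu_j)}\chi_0^{-1/q}$.

Both sets of assumptions enter the deviation inequality through one property. For $|f|\le1$ put
$$d_k=Q_{k:n}f-\mu_k(Q_{k:n}f),\qquad s_k=d_k^2\le4.$$

**(A4)** There are $v>0$ and a function $\omega$ with the following property. For every $|f|\le1$ and every integer $L\ge1$, there exist $v_0,\dots,v_n\ge0$ such that
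$$\sum_{k=0}^nv_k\le v,\qquad \sum_{k=0}^n\mu_{k-L}\big((M_{k-L:k}s_k-v_k)_+\big)\le L\,\omega(L).$$

### 3.1 Verifying assumption (A4)

**Proposition 1.**

*(i) Under (A1)–(A2), (A4) holds with $v=C$ and*
$$\omega(L)=C\sup_k\mu_k\big((\lambda^LV-1)_+\big)\le C\lambda^L.$$

*(ii) Under (A3), $Z\ge e^{-\Lambda}$, and (A4) holds with*
$$v=2(1+\Lambda)\sum_{m\ge0}\chi(m),\qquad \omega(L)=\frac{2(1+\Lambda)}L\sum_{m\ge0}\chi(m\vee L).$$

*Proof.* Put $e_n=f$, and $e_j=(G_j-1)M_{j+1}Q_{j+1:n}f$ for $j<n$, so that $|e_j|\le-\log G_j$ for $j<n$. Since $Q_{k:n}f=e_k+M_{k+1}Q_{k+1:n}f$,
$$d_k=\sum_{j=k}^nd_{k,j},\qquad d_{k,j}=M_{k:j}e_j-\mu_j(e_j).$$
Also $s_k\le2|d_k|$.

(i) Set $a_n=1$. Lemma 1, applied to the kernels $M_k$, gives $|d_{k,j}|\le Ca_j\rho^{j-k}V$. Thus $s_k\le a_k'V$ with $\sum_ka_k'\le C$. Take $v_k=(1+\bar b)a_k'$. By (5), $M_{k-L:k}s_k-v_k$ is at most $a_k'(\lambda^LV-1)$ for $k\ge L$, and is negative or zero for $k<L$. Summing over $k$ gives the claim.

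(ii) The bound on $Z$ is Jensen's inequality. Set $a_j=\|\log G_j\|_{\mathbb L_q(\mu_j)}$ for $j<n$, and $a_n=1$. Then
$$\mu_k(|d_{k,j}|)\le a_j\chi(j-k),\qquad \|d_{k,j}\|_{\mathbb L_q(\mu_k)}\le2a_j.$$
Take $v_k=2\sum_j\mu_k(|d_{k,j}|)$, so that $\sum_kv_k\le v$. Next,
$$\mu_{k-L}\Big(\big(M_{k-L:k}|d_{k,j}|-\mu_k(|d_{k,j}|)\big)_+\Big)\le a_j\min\{\chi(j-k),\chi(L)\}.$$
The first bound follows by dropping the centring term. The second follows from (A3), because the positive part of a centred variable carries half of its $\mathbb L_1$ norm; for $k<L$ the left side vanishes. Multiply by $2$ and sum over $k\le j$. ∎

Condition (A3) follows in turn from a polynomial drift. The argument is a variant of standard ones [2, 15].

**Lemma 2.** *Assume the minorization in (A1). Suppose that for some $r>2$ and $c_0>0$,*
$$M_kV\le V-c_0V^{1-1/r}+b,\qquad \mu(V^{1-1/r})\le b,$$
*and that $-\log G_k\le a_k(1+\log V)$ with $\sum_ka_k\le C$. Then for each $\tau\in(1,r-1)$, (A3) holds with $\chi(m)=C(1+m)^{-\tau}$.*

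*Proof.* Suppose that an adapted process $Y_j\ge0$ satisfies $\mathbb E[Y_{j+1}\mid\mathcal G_j]\le Y_j-c'Y_j^{1-1/r}$. By Minkowski's inequality and concavity, $(Y_j^{1/r}+c'j/r)^r\,\mathbb I[Y_j>0]$ is a supermartingale. Therefore
$$\mathbb P(Y_m>u^r\mid\mathcal G_0)\le Y_0\,(u+c'm/r)^{-r},\qquad u\ge0.\tag{7}$$

Let $X$ be the mutation chain, and choose $d$ with $c_0d^{1-1/r}\ge4b$. Then (7) applies to $V(X)$, started at any time and set to zero from its first visit to $\{V\le d\}$. For $u^r\ge d$, decompose $\{V(X_k)>u^r\}$ according to the time at which the current excursion above $d$ began:
$$\mu_k(V>u^r)\le\mu(1\wedge u^{-r}V)+(d+b)\sum_{m\ge0}(u+c'm/r)^{-r}\le Cu^{1-r}.\tag{8}$$
Hence every moment of $\log V$ under $\mu_k$ is bounded uniformly in $k$.

Now run two copies $X,X'$ and write $w=V(X)+V(X')$. Couple them by the minorization when $w\le d$, and move them independently otherwise. Let $Y=K+w$ before coupling and $Y=0$ afterwards, where $K=(2b+1)/\varepsilon_d$. The conditional mean increment of $Y$ before coupling is at most $-1$ if $w\le d$, and at most $-\frac{c_0}2w^{1-1/r}$ if $w>d$. So (7) applies with some $c'>0$.

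Copies started from $x,x'$ are therefore uncoupled after $m\ge1$ steps with probability at most $1\wedge Cm^{-r}(V(x)+V(x'))$. By (8), the integral of this against $\mu_k\otimes\mu_k$ is at most $Cm^{1-r}$. This is the mixing inequality for $q=\infty$. The remark after (A3), with $q$ large, completes the proof. ∎

## 4 Deviation and $\mathbb L_p$ error bounds for the particle measures

The main result is as follows.

**Theorem 2.** *Assume (A4). For all integers $N,L\ge1$, all $x>0$ and all $|f|\le1$,*
$$\mathbb P(\Delta(f)>x)\le\exp\left(-\frac{Nx^2}{16(v+Lx)}\right)+\frac{\omega(L)}x .\tag{9}$$
*If $0\le f\le1$, then*
$$\mathbb P(|\mathcal E(f)|>x)\le2\exp\left(-\frac{NZ^2x^2}{16(v+LZx)}\right)+\frac{2\,\omega(L)}{Zx}.\tag{10}$$

The proof follows the next proposition, which holds for every model of Section 2. Define
$$B_L=\sum_{k=0}^n\Gamma_{k-L}^NQ_{k-L:k}(s_k).$$
Here $B_1/N$ bounds the predictable variation of (4). It may be large even when its mean is small. In $B_L$, each of its terms has been smoothed by $L-1$ further kernels.

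**Proposition 2.** *For $|f|\le1$, $L\ge1$ and $|t|\le1/(4L)$,*
$$\mathbb E\exp\left(Nt\,\Delta(f)-4Nt^2B_L\right)\le1 .$$

*Proof.* For any bounded function $u$ and any $k\le n$,
$$\mathbb E\big[e^{N\Gamma_k^N(u)}\mid\mathcal F_{k-1}\big]\le\exp\left(N\,\Gamma_{k-1}^NQ_k(e^u-1)\right).\tag{11}$$
For $k<0$ this follows from $u\le e^u-1$. For $k\ge0$, write $z=Z_k^N\le1$. The left side equals
$$\left[1+z^{-1}\Gamma_{k-1}^NQ_k(e^{zu}-1)\right]^N,$$
and $e^{zu}-1\le z(e^u-1)$ by convexity.

Apply (11) with $u=td_k$, where $|t|\le1/2$, so that $e^u-1\le u+u^2$. In (4), $Q_{k:n}f$ may be replaced by $d_k$. Successive conditioning then gives
$$\mathbb E\exp\left(Nt\,\Delta(f)-Nt^2B_1\right)\le1,\qquad|t|\le1/2.\tag{12}$$

We next claim that for $0\le u\le1/L$ and $0\le m\le L$,
$$\mathbb E\big[e^{N\Gamma_j^N(u)}\mid\mathcal F_{j-m}\big]\le\exp\left(Nc_m\,\Gamma_{j-m}^NQ_{j-m:j}(u)\right),\qquad c_m=\frac1{1-m/(2L)}\le2.\tag{13}$$
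This is trivial for $m=0$. Suppose it holds for some $m<L$, and put $w=c_mQ_{j-m:j}u$. Then $0\le w\le c_m/L<2$, and so
$$e^w-1\le\frac w{1-w/2}\le\frac{c_m}{1-c_m/(2L)}\,Q_{j-m:j}u=c_{m+1}Q_{j-m:j}u .$$
One more application of (11) proves (13) for $m+1$.

Write $B_1-2B_L=\sum_{k=0}^nY_k$, where
$$Y_k=\Gamma_{k-1}^NQ_k(s_k)-2\,\Gamma_{k-L}^NQ_{k-L:k}(s_k).$$
Let $0\le a\le1/(4L)$. Taking $j=k-1$, $m=L-1$ and $u=aQ_ks_k$ in (13) shows that
$$\mathbb E\big[e^{NaY_k}\mid\mathcal F_{k-L}\big]\le1.$$
Since $Y_k$ is $\mathcal F_k$-measurable, the sum $\Sigma$ of the $Y_k$ over any one residue class modulo $L$ satisfies $\mathbb Ee^{Na\Sigma}\le1$. Averaging over the $L$ classes and using convexity,
$$\mathbb E\exp\left(\frac{Na}L(B_1-2B_L)\right)\le1.\tag{14}$$

Finally,
$$t\Delta(f)-4t^2B_L=\tfrac12\left(2t\Delta(f)-4t^2B_1\right)+\tfrac12\cdot4t^2(B_1-2B_L).$$
The result follows from the Cauchy–Schwarz inequality, using (12) at $2t$ and (14) at $a=4Lt^2$. ∎

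*Proof of Theorem 2.* Since $Q_k\le M_k$ and $\Gamma_k^N(1)\le1$, we have $B_L\le v+R$, where
$$R=\sum_{k=0}^n\Gamma_{k-L}^N\big((M_{k-L:k}s_k-v_k)_+\big).$$
By (3) and (A4), $\mathbb P(R>Lx)\le\omega(L)/x$. For $0<t\le1/(4L)$, Proposition 2 gives
$$\mathbb P(\Delta(f)>x,\ R\le Lx)\le\exp\left(-Ntx+4Nt^2(v+Lx)\right).$$
The choice $t=x/(8(v+Lx))$ proves (9).

Now let $0\le f\le1$. If $\eta_n(f)+x\ge1$, the event $\{\mathcal E(f)>x\}$ is empty. Otherwise $g=f-\eta_n(f)-x$ satisfies $|g|\le1$ and $\Gamma_n(g)=-Zx$, so
$$\{\mathcal E(f)>x\}=\{\Gamma_n^N(g)>0\}=\{\Delta(g)>Zx\}.$$
Apply (9) to $g$, and then repeat the argument with $1-f$ in place of $f$. ∎

**Corollary 1.** *Assume (A4) and $Z\ge c$, and let $0\le f\le1$.*

*(i) Suppose that $\omega(L)\le Ce^{-cL^\beta}$ for some $\beta>0$. Put $\psi(t)=\sqrt{t/N}+t^{1+1/\beta}/N$. Then for all $t,p\ge1$,*
$$\mathbb P\big(|\mathcal E(f)|>C\psi(t)\big)\le e^{-t},\qquad\|\mathcal E(f)\|_p\le C\psi(p).$$
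*In particular, these bounds hold with $\beta=1$ under (A1)–(A2).*

*(ii) Suppose that $\omega(L)\le CL^{-\tau}$ for some $\tau>1$. Then $\|\mathcal E(f)\|_p\le C_pN^{-1/2}$ for $1\le p<2\tau$. In particular, this holds under (A3) with $\chi(m)=C(1+m)^{-\tau}$.*

*Proof.* (i) In (10) take $L=\lceil K(t+\log N)^{1/\beta}\rceil$ and $x=K(\sqrt{t/N}+tL/N)$. For a sufficiently large constant $K$ we have $x\ge1/N$, and each term of (10) is at most $e^{-t}/2$. Moreover
$$t(\log N)^{1/\beta}\le t^{1+1/\beta}+(\log N)^{1+1/\beta}\le t^{1+1/\beta}+C\sqrt N,$$
so $x\le C\psi(t)$. Thus $|\mathcal E(f)|$ is stochastically dominated by $C\psi(1+T)$, where $T$ is standard exponential. The moment bound follows.

(ii) Fix $\sigma\in(0,1)$. For $1\le y\le\sqrt N$, take $x=y/\sqrt N$ and $L=\lceil\sqrt Ny^{1-\sigma}\rceil$. Then $Lx\le2y^{2-\sigma}$, and (10) gives
$$\mathbb P\big(\sqrt N|\mathcal E(f)|>y\big)\le2e^{-cy^\sigma}+CN^{(1-\tau)/2}y^{-\tau(1-\sigma)-1}\le Cy^{-\tau(2-\sigma)}.$$
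For $y>\sqrt N$ the probability is zero. Choose $\sigma$ with $\tau(2-\sigma)>p$ and integrate. ∎

The threshold $2\tau$ is sharp. On $\{0,1,2,\dots\}$, let $G_k=1$, let every $M_k$ send $x$ to $(x-1)_+$, and let $\mu(x>m)=(2+m)^{-\tau}$ for $m\ge0$. Then (A3) holds with $q=\infty$ and $\chi(m)=4(2+m)^{-\tau}$.

Take $n=N$ and $f=\mathbb I[x>0]$. Two final particles share their initial ancestor with probability at least $1-(1-1/N)^N\ge1/2$. The largest family therefore contains on average at least half of the population. The genealogy is independent of the initial states, so the founder of this family exceeds $n$ with probability $(2+N)^{-\tau}=\eta_n(f)$. Hence $\|\mathcal E(f)\|_p\ge cN^{-\tau/p}$ for large $N$.

We turn to unbounded test functions.

**Theorem 3.** *Assume (A1)–(A2). Let $2\le p<p'$, $0<\alpha\le1/p$ and $|f|\le V^\alpha$. Then, with constants depending also on $p$ and $p'$,*
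$$\|\mathcal E(f)\|_p\le C\left(N^{-1/2}+e^{-c\sqrt N}\,\|\eta_n^N(V^\alpha)\|_{p'}\right).\tag{15}$$
*Moreover, $\|\mathcal E(f)\|_p\le C_pN^{-1/2}$ in each of the following cases:*

*(i) every $G_k$ is a non-increasing function of $V$, and $\alpha p<1$;*

*(ii) $G_k\ge V^{-\kappa_k}$ with $\kappa_k\ge0$ and $\sum_k\kappa_k\le\kappa$, and $\alpha p<e^{-\kappa}$.*

*Proof.* Let $\bar f=f-\eta_n(f)$, so that $Z_n^N\mathcal E(f)=\Delta(\bar f)$. Apply the Marcinkiewicz–Zygmund inequality conditionally to the $k$-th term of (4). Using $Z_k^N\le1$, (3) and (6), its $\mathbb L_p$ norm is at most
$$C_pN^{-1/2}\mu_k\big(|Q_{k:n}\bar f|^p\big)^{1/p}\le C_p\rho^{n-k}N^{-1/2}.$$
Hence $\|\Delta(\bar f)\|_p\le C_pN^{-1/2}$.

Let $A=\{Z_n^N<Z/2\}$. Off $A$ we have $|\mathcal E(f)|\le2|\Delta(\bar f)|/Z$. On $A$ we have $|\mathcal E(f)|\le C\eta_n^N(V^\alpha)$. Inequality (9), applied to the constant function $-1$ with $x=Z/2$ and $L=\lceil\sqrt N\rceil$, gives $\mathbb P(A)\le Ce^{-c\sqrt N}$. Hölder's inequality now proves (15).

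Put $y_k=\eta_k^N(V)$. Then $\eta_n^N(V^\alpha)\le y_n^\alpha$ and
$$\mathbb E[y_{k+1}\mid\mathcal F_k]\le\lambda\,\frac{\eta_k^N(G_kV)}{\eta_k^N(G_k)}+b .$$
In case (i) the ratio is at most $y_k$ by Chebyshev's association inequality, as observed in [21]. Thus
$$\mathbb E\,\eta_k^N(V)\le\bar b,\qquad0\le k\le n,\tag{16}$$
and we take $p'=1/\alpha$.

For case (ii) we use convexity, a possibility mentioned without details in the appendix of [21]. Jensen's inequality gives $\eta_k^N(G_k)\ge y_k^{-\kappa_k}$, so the ratio is at most $y_k^{1+\kappa_k}$. Put $r_k=\prod_{j<k}(1+\kappa_j)^{-1}\in[e^{-\kappa},1]$. By concavity and subadditivity,
$$\mathbb E\,y_{k+1}^{r_{k+1}}\le\lambda^{e^{-\kappa}}\,\mathbb E\,y_k^{r_k}+b .$$
So $\mathbb E\,y_n^{e^{-\kappa}}\le C$, and we take $p'=e^{-\kappa}/\alpha$. ∎

## 5 Application

Return to Section 1.1, where $G_k=\bar\pi^{\gamma_{k+1}-\gamma_k}$ and $M_k=P_{\gamma_k}$. Assume throughout that $\pi$ is continuous, and that the proposal increments have a symmetric density $\varphi$ which is bounded away from zero on compact sets. If $\mu=\pi_{\underline\gamma}$, invariance gives $\eta_k=\pi_{\gamma_k}$ for all $k$. The condition on the target in [21] is the following.

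**(A5)** The density $\pi$ is continuously differentiable, and
$$\lim_{|x|\to\infty}\frac x{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad\limsup_{|x|\to\infty}\frac x{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0 .$$

We use one known fact, based on [14] and given in the proof of [21, Proposition 2]. Under (A5), for each $\sigma\in(0,\underline\gamma)$, the function $V=\bar\pi^{-\sigma}$ satisfies $P_{\underline\gamma}V\le\lambda V+b$ for some $\lambda<1$ and $b<\infty$.

**Theorem 4.** *Assume (A5). Let $0<\sigma<\underline\gamma$ and $\mu(\bar\pi^{-\sigma})<\infty$; the choice $\mu=\pi_{\underline\gamma}$ is allowed for every such $\sigma$. The constants below do not depend on $n$, $N$ or the schedule.*

*(i) If $p\ge2$ and $0<\theta p<\sigma$, then (1) holds.*

*(ii) For all $0\le f\le1$ and $p\ge1$,*
$$\|\pi_n^N(f)-\pi(f)\|_p\le C\left(\sqrt{p/N}+p^2/N+\rho^n\,\mathbb I[\mu\ne\pi_{\underline\gamma}]\right).$$

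*(iii) Let $\pi$ be log-concave, $\mu=\pi_{\underline\gamma}$, and $f=\bar\pi^{-\theta}$ with $\theta<1$. If $\theta p\ge\underline\gamma+N(\gamma_1-\gamma_0)$, then $\|\pi_n^N(f)-\pi(f)\|_p=\infty$.*

Under a Lipschitz schedule $\gamma_1-\gamma_0=O(1/n)$. So if $\theta p>\underline\gamma$, part (iii) applies for every $N$ once $n$ is large enough.

The assumptions are verified with the next lemma. Its first part is an observation of [1].

**Lemma 3.** *Let $V\ge1$ be a non-increasing function of $\pi$ with bounded sublevel sets. Then $P_\gamma V\le P_{\underline\gamma}V$ for $\gamma\in[\underline\gamma,1]$, and the minorization in (A1) holds uniformly over these $\gamma$.*

*Proof.* We have
$$P_\gamma V(x)-V(x)=\int\varphi(y-x)\left[1\wedge\Big(\frac{\pi(y)}{\pi(x)}\Big)^\gamma\right]\big(V(y)-V(x)\big)\,dy .$$
The bracket depends on $\gamma$ only where $\pi(y)<\pi(x)$. There it decreases in $\gamma$, and $V(y)\ge V(x)$. For $x,y$ in a closed ball $K$, the density of accepted moves is at least $\inf_{K-K}\varphi\cdot\inf_K\bar\pi>0$. ∎

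*Proof of Theorem 4.* Take $V=\bar\pi^{-\sigma}$. Under (A5) every positive power of $\bar\pi$ is integrable, so we may enlarge $b$ to exceed both $\mu(V)$ and $\pi_{\underline\gamma}(V)$. Lemma 3 gives (A1). Since $-\log G_k=\sigma^{-1}(\gamma_{k+1}-\gamma_k)\log V$, (A2) holds with $\Lambda=1/\sigma$. Each $G_k$ is a non-increasing function of $V$.

Theorem 1 bounds $|\eta_n(f)-\pi(f)|$ by $C\rho^n\mathbb I[\mu\ne\pi_{\underline\gamma}]$. Part (i) then follows from Theorem 3(i) with $\alpha=\theta/\sigma$, and part (ii) from Corollary 1(i).

For (iii), log-concavity implies that at least one of $\pi(x+z)$ and $\pi(x-z)$ is at most $\pi(x)$. So with probability at least $1/2$, a Metropolis step does not increase $\pi$. Given $\xi_0^1=x$, every particle of generation 1 selects it as parent with probability at least $(G_0(x)/N)^N$. Thus all final particles have $\bar\pi\le\bar\pi(x)$ with probability at least $2^{-nN}(G_0(x)/N)^N$. For some $c_{n,N}>0$ it follows that
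$$\mathbb E\,\pi_n^N(f)^p\ge c_{n,N}\int\bar\pi^{\,\underline\gamma+N(\gamma_1-\gamma_0)-\theta p}(x)\,dx=\infty .$$
Since $\pi(f)<\infty$, this proves the claim. ∎

Heavy-tailed targets are covered by Lemmas 2 and 3 together with Corollary 1(ii), which give the next statement. Drift inequalities of the kind required are studied in [16].

**Corollary 2.** *Let $\pi$ vanish at infinity, let $\bar\pi^{\underline\gamma}$ be integrable, and let $\mu=\pi_{\underline\gamma}$. Suppose that $V\ge1\vee c\bar\pi^{-\sigma}$, for some $\sigma>0$, is a non-increasing function of $\pi$. Suppose also that for some $r>2$ and $c_0>0$,*
$$P_{\underline\gamma}V\le V-c_0V^{1-1/r}+b,\qquad\mu(V^{1-1/r})<\infty.$$
*Then $\|\pi_n^N(f)-\pi(f)\|_p\le C_pN^{-1/2}$ for all $0\le f\le1$, all $1\le p<2(r-1)$ and all schedules.*

The last result shows that the dependence on $p$ in Corollary 1(i) is exact for standard samplers.

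**Theorem 5.** *Let $\bar\pi(x)=e^{-|x|^\beta}$ on $\mathbb R$, with $\beta\ge1$. Let $\varphi$ be standard normal, $\mu=\pi_{\underline\gamma}$ and $f=\mathbb I_{(0,\infty)}$. Let $\gamma_k=\gamma(k/n)$ for a fixed non-decreasing Lipschitz function with $\gamma(0)=\underline\gamma\in(0,1]$ and $\gamma(1)=1$.*

*Then (2) holds for all $p\ge2$ and $N\ge1$, with constants independent of both. For every sufficiently small fixed $x>0$, as $N\to\infty$,*
$$\sup_n\mathbb P\big(|\pi_n^N(f)-\pi(f)|>x\big)=\exp\left(-\Theta\big(N^{\beta/(1+\beta)}\big)\right).$$

The lower bound needs an estimate of family sizes under uniform resampling.

**Lemma 4.** *Let $Y_0=1$, and given $Y_k$ let $Y_{k+1}$ be binomial with parameters $N$ and $Y_k/N$. There is a universal $c>0$ such that, for positive integers $L,s$ with $L^2s\le N$,*
$$\|Y_L\|_{Ls}\ge cL^2s^{1-1/L}.$$

*Proof.* Expand the binomial moment in falling factorials and keep one term:
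$$\mathbb E\big[Y_{k+1}^{j+s}\mid Y_k\big]\ge S(j+s,j)\prod_{i<j}(1-i/N)\;Y_k^j .$$
The Stirling number $S(j+s,j)$ is the complete homogeneous symmetric polynomial of degree $s$ in $1,\dots,j$. Hence it is at least $(1+\dots+j)^s/s!\ge(j^2/2s)^s$. For $j\le N$, comparison with an integral shows that the product is at least $e^{-j^2/N}$.

Taking $j=ks$ with $1\le k<L$, so that $j^2/N\le s$, gives
$$\mathbb E\,Y_{k+1}^{(k+1)s}\ge\left(\frac{k^2s}{2e}\right)^s\mathbb E\,Y_k^{ks}.$$
Since $\mathbb E\,Y_1^s\ge1$, it follows that $\|Y_L\|_{Ls}\ge\big[(L-1)!^2(s/2e)^{L-1}\big]^{1/L}$. Now use $L!\ge(L/e)^L$. ∎

*Proof of Theorem 5.* Write $\mathcal E=\pi_n^N(f)-\pi(f)$.

*Upper bounds.* Let $\sigma=\underline\gamma/2$ and $V=e^{\sigma|x|}$. Define the bounded function $H(t)=(e^{\sigma t}-1)e^{-2\sigma t_+}$. For $|y|\ge|x|\ge1$ we have $|y|^\beta-|x|^\beta\ge|y|-|x|$. Hence, for $|x|\ge1$,
$$\frac{P_{\underline\gamma}V(x)}{V(x)}-1\le\int\varphi(z)H(|x+z|-|x|)\,dz .$$
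As $|x|\to\infty$, the right side tends to $-\int_0^\infty\varphi(z)(1-e^{-\sigma z})^2dz<0$. Also $P_{\underline\gamma}V$ is locally bounded. With Lemma 3 this gives (A1), and (A2) holds because $|x|^\beta\le CV$.

If $\beta=1$, Proposition 1(i) gives $\omega(L)\le C\lambda^L$. If $\beta>1$, then (A5) holds, so the drift for $\bar\pi^{-\sigma}$ yields $\mu_k(e^{\sigma|x|^\beta})\le C$. Therefore
$$\omega(L)\le C\sup_k\mu_k\big(V\,\mathbb I[V>\lambda^{-L}]\big)\le Ce^{-cL^\beta}.$$
Both upper bounds now follow from Corollary 1(i).

*The term $\sqrt{p/N}$.* Let $2\le p\le N$ and $r=\lfloor p/2\rfloor$, and condition on $\mathcal F_{n-1}$. The $f(\xi_n^i)$ are independent Bernoulli variables with some mean $m$. If $|m-1/2|\ge1/4$, the conditional $\mathbb L_p$ norm of $\mathcal E$ is at least $1/4$.

Otherwise, subtract independent copies to obtain symmetric variables $D_i$ with variance at least $3/8$. Expanding the power gives
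$$\mathbb E\Big[\Big(\sum_iD_i\Big)^{2r}\,\Big|\,\mathcal F_{n-1}\Big]\ge\binom Nr\frac{(2r)!}{2^r}\Big(\frac38\Big)^r\ge(crN)^r .$$
In either case the conditional norm is at least $c\sqrt{p/N}$.

*The term $p^{1+1/\beta}/N$.* Let $p\ge1$ with $p^{1+1/\beta}\le N$. Put $L=\lfloor p^{1/\beta}\rfloor$ and fix $m\ge1$. Modify the last $m+L$ steps of the sampler, so that parents are chosen uniformly and moves are made with $P_1$. By (16), this changes the law of the system in total variation by at most
$$N\sum_{k=n-m-L}^{n-1}\Big(a_k\bar b+\sup_{0\le u\le1}(u^{\gamma_{k+1}}-u)\Big),$$
which tends to zero as $n\to\infty$.

Consider the modified system. Given $\mathcal G=\mathcal F_{n-L-1}$, generation $n-L$ is an independent sample from a random law $\Xi$. By (16) and Lemma 1, $\nu=\mathbb E\,\Xi$ is within $C\rho^m$ of $\pi$ in total variation.

Let $\mathcal T$ be generated by the parent choices of the last $L$ steps; it is independent of $\mathcal F_{n-L}$. Let $X=\xi_{n-L}^1$, and let $y$ be the fraction of the final population descended from this particle. Then $Ny$ has the law of $Y_L$ in Lemma 4. With $h=P_1^Lf-\pi(f)$,
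$$\mathbb E[\mathcal E\mid\mathcal G,\mathcal T]=\Xi(h),\qquad\mathbb E[\mathcal E\mid\mathcal G,\mathcal T,X]=y\,h(X)+(1-y)\,\Xi(h).$$
Therefore $\|y\|_p\|h\|_{\mathbb L_p(\nu)}\le2\|\mathcal E\|_p$. Letting $n\to\infty$ and then $m\to\infty$ gives, for the original sampler,
$$\liminf_n\|\mathcal E\|_p\ge\frac1{2N}\,\|Y_L\|_p\,\|h\|_{\mathbb L_p(\pi)}.$$

The absolute values of $L$ proposed increments have a sum with mean at most $L$. By Markov's inequality, $h(x)\ge1/4$ for $x>4L$. Since $\pi((4L,\infty))\ge ce^{-5^\beta p}$, we get $\|h\|_{\mathbb L_p(\pi)}\ge c$. Lemma 4 with $s=\lfloor p/L\rfloor$ gives $\|Y_L\|_p\ge cp^{1+1/\beta}$, because $s^{1/L}\le C$. This proves the lower bound in the stated range of $p$. Larger $p$ follow by monotonicity of the norms, and (2) is established.

Finally, take $p=N^{\beta/(1+\beta)}$ and choose $n$ with $\|\mathcal E\|_p\ge c$. Since $|\mathcal E|\le1$,
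$$\mathbb P(|\mathcal E|>c/2)\ge c^p-(c/2)^p\ge c^p/2,$$
which is the remaining lower bound. ∎

## 6 Appendix

In [21, Theorem 2], a lower bound on the normalising constants appears in place of (A2), alongside the particle hypotheses. Part (i) below shows that such a bound does not suffice once those hypotheses are dropped. Part (ii) shows that the threshold in Theorem 3(ii) is sharp. In particular, for unbounded functions the second term of (15) cannot be omitted.

**Proposition 3.** *In each case there are models, with horizons $n\to\infty$, which satisfy (A1) with common constants and have the stated properties.*

*(i) Given $\epsilon\in(0,1)$: $-\log G_k\le V^{1+\epsilon}/n$ and $Z\ge1/4$. For some indicator function $f$, $\liminf_n\|\mathcal E(f)\|_1\ge1/4$ for every $N\ge18$.*

*(ii) Given $\kappa>0$, $\alpha\in(0,1]$ and $p\ge1$ with $\alpha p>e^{-\kappa}$: $G_k\ge V^{-\kappa/n}$. For every sufficiently large $N$, $\|\mathcal E(V^\alpha)\|_p$ grows exponentially in $n$.*

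*Proof.* Take $\mathsf X=[1,\infty)\times\{0,+,-\}$, $V(w,\cdot)=w$ and $o=(1,0)$. States with no prescribed move go to $o$, and unspecified potentials equal $1$. From any $x\ne o$, the prescribed move is overridden with probability $1/(2V(x)^2)$ by a jump to $o$, called a *reset*. In both constructions $M_k(x,\{o\})\ge1/(2V(x)^2)$ and $M_kV\le V/2+2$, which gives (A1).

(i) Let $R\to\infty$ through the integers, and put
$$\ell=\lfloor\tfrac\epsilon4\log_2R\rfloor,\qquad n=R\ell,\qquad w=R\,2^{1-\ell}\ge R^{1-\epsilon/4}.$$
Start at $o$, and divide time into $R$ rounds of $\ell$ steps. The moves are as follows.

- At the first step of a round, $o$ jumps to $(R,0)$ with probability $1/R$. The first coordinate is then halved at each step, reaching $(w,0)$ at the end of the round.
- From $(w,0)$, or from $(w4^j,\pm)$ with $j\ge0$, the first coordinate is multiplied by $4$ with probability $1/16$, and the label becomes $+$. Otherwise it is divided by $4$, and the label becomes $-$.

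The potential is $n^{-2}$ on states labelled $-$ with $V\ge w/4$. The growth condition holds for large $R$, since $(1-\epsilon/4)(1+\epsilon)>1$. Also $Z\ge(1-1/R)^R\ge1/4$, so $\eta_n(V)\le C$. As all reachable states other than $o$ have $V\ge w/4$, it follows that $\eta_n(\{o\})\to1$.

Fix $N$. With probability $1-o(1)$ there are no resets, and no $-$ particle is ever selected while a $+$ particle is present. We may therefore suppress these events.

In a round begun with all particles at $o$, the genealogy is independent of the moves. With probability $1-o(1)$, the last generation of the round descends from a single particle of the first. So the round ends with all particles at $(w,0)$ with probability $(1+o(1))/R$, and with some but not all of them there with probability $o(1/R)$. Hence, with probability at least $1-e^{-1}-o(1)$, the whole population reaches $(w,0)$.

From then on the selected parents share a common level $w4^j$. The index $j$ increases with probability $1-(15/16)^N\ge2/3$ and otherwise decreases. It never reaches $-1$ with probability at least $1/2$. Thus $\liminf_n\mathbb P(\eta_n^N(\{o\})=0)\ge(1-e^{-1})/2>1/4$. Take $f=\mathbb I_{\{o\}}$.

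(ii) Put $u_*=\kappa^{-1}\log128$ and fix $u>u_*$. Define
$$w_0=e^{un},\qquad g_k=w_k^{-\kappa/n},\qquad w_{k+1}=\frac{w_k}{128\,g_k}.$$
Then $n^{-1}\log w_k=u_*+(u-u_*)(1+\kappa/n)^k$. So $w_k$ increases, and $g_*\le g_k\le1/128$ for some $g_*>0$ independent of $n$.

Let $\mu$ put mass $1/w_0$ at $(w_0,+)$ and the rest at $o$. At step $k+1$, the state $(w_k,+)$ moves to $(w_{k+1},+)$ with probability $32g_k$. In all other cases $(w,\pm)$ moves to $(1\vee w/4,-)$. The potential at $(w,-)$ is $w^{-\kappa/n}$.

Let $J=\lceil\log_2N\rceil+3$. Call a generation *good* if its $+$ particles carry at least half of the total potential, and every particle is labelled $+$ or descends without resets from a $+$ particle at most $J$ generations back.

Start from a good generation and consider the next $J$ steps. Resets have probability $o(1)$ as $n\to\infty$, so we suppress them. Every particle of a generation $j+1$ in this block then has $V\ge c_Nw_j$. For large $n$, each $-$ particle in it therefore has potential at most $2g_j$.

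Suppose that the $+$ particles carry at least half of the potential in generation $j$. Their number in generation $j+1$ is binomial with mean at least $16Ng_j$. It is at least $8Ng_j$, except with probability $e^{-2Ng_*}$. In that case they again carry at least half of the potential, and each $-$ particle has expected offspring number at most $1/4$.

Consequently, all $J$ generations contain a $+$ particle and the last is good, with probability at least
$$1-Je^{-2Ng_*}-N4^{1-J}-o(1).$$
This exceeds $1/2$ when $N$, and then $n$, are large. Generation 1 consists entirely of $+$ particles with probability at least $c_N/w_0$. Therefore
$$\mathbb E\,\eta_n^N(V^\alpha)^p\ge c_N\,2^{-n}\,w_n^{\alpha p}/w_0 .$$
The exponential growth rate of the right side is $\alpha p\big(u_*+(u-u_*)e^\kappa\big)-u-\log2$. Since $\alpha pe^\kappa>1$, this is positive for large $u$. Finally, (A2) holds, so $\eta_n(V^\alpha)\le C$ by (5). ∎

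## References

[1] C. Andrieu, L. A. Breyer and A. Doucet. Convergence of simulated annealing using Foster–Lyapunov criteria. *J. Appl. Probab.* 38, 2001.

[2] C. Andrieu, G. Fort and M. Vihola. Quantitative convergence rates for subgeometric Markov chains. *J. Appl. Probab.* 52, 2015.

[3] M. Caffarel, P. Del Moral and L. de Montella. On the mathematical foundations of Diffusion Monte Carlo. arXiv:2402.04642.

[4] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[5] P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68, 2006.

[6] P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[7] P. Del Moral, M. Gerber and A. Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

[8] P. Del Moral and E. Rio. Concentration inequalities for mean field particle models. *Ann. Appl. Probab.* 21, 2011.

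[9] R. Douc, E. Moulines and J. Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* 24, 2014.

[10] A. Eberle and C. Marinelli. Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. *Probab. Theory Related Fields* 155, 2013.

[11] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[12] F. Giraud and P. Del Moral. Nonasymptotic analysis of adaptive and annealed Feynman–Kac particle models. *Bernoulli* 23, 2017.

[13] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

[14] S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.* 85, 2000.

[15] S. F. Jarner and G. O. Roberts. Polynomial convergence rates of Markov chains. *Ann. Appl. Probab.* 12, 2002.

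[16] S. F. Jarner and G. O. Roberts. Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Statist.* 34, 2007.

[17] Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

[18] J. Marion, J. Mathews and S. C. Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. *Ann. Statist.* 51, 2023.

[19] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[20] N. Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv:1204.2382.

[21] N. Whiteley. Sequential Monte Carlo samplers: error bounds and insensitivity to initial conditions. *Stoch. Anal. Appl.* 30, 2012. Results are numbered as in arXiv:1103.3970.

[22] N. Whiteley. Stability properties of some particle filters. *Ann. Appl. Probab.* 23, 2013.
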